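# Dimension-Free Nonsmooth Nonconvex Optimization Requires Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a $(\delta,\epsilon)$-Goldstein stationary point of an $L$-Lipschitz function on $\mathbb R^d$ with initial gap $\Delta$. Online-to-nonconvex conversion solves it at a dimension-free rate, by moving along a momentum vector built from the last $O(L^2/\epsilon^2)$ gradients. The known guarantees for gradient descent without momentum grow with $d$. We show that no choice of step sizes removes this gap. Consider any method that steps against a nonnegative combination of the gradients from its last $k$ iterations, evaluated at random isotropic perturbations of the iterates. If $k\le cL^2/\epsilon^2$, the method has no dimension-free guarantee, even when its coefficients are chosen with full knowledge of the objective. The memory length of online-to-nonconvex conversion is therefore optimal up to a constant. We also determine the cost of having no momentum. In high dimension, with perturbation radius at most $\delta$ and polynomial batch sizes, the optimal number of steps is $\widetilde\Theta(\sqrt d\,\Delta/(\delta\epsilon))$. It is attained by a Gaussian version of the classical gradient sampling method.

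## 1 Introduction

**Table 1.** Steps needed to find a $(\delta,\epsilon)$-stationary point, for constant $L$ and $\Delta$ and perturbation radius at most $\delta$. Memory $1$ means no momentum. Corollary 4.2 gives the range of $d$ for the new lower bounds.

| Reference | Memory | Gradients per step | Steps |
|---|---|---|---|
| SGD with randomized smoothing | $1$ | $1$ | $O(\sqrt d\,\delta^{-1}\epsilon^{-4})$ |
| Cutkosky et al. (2023) | $O(\epsilon^{-2})$ | $1$ | $O(\delta^{-1}\epsilon^{-3})$ |
| Kornowski (2026a), zero-respecting methods | any | $1$ | $\Omega(\delta^{-1}\epsilon^{-3})$ |
| **This work** (Corollary 4.2), no perturbation | $\le c\epsilon^{-2}$ | $\mathrm{poly}(d)$ | $\Omega(d)$ |
| **This work** (Corollary 4.2) | $\le c\epsilon^{-2}$ | $1$ | $\widetilde\Omega(\min\{d,\sqrt d\,\delta^{-1}\epsilon^{-2}\})$ |
| **This work** (Corollary 4.2, Theorem 5.1) | $1$ | $\mathrm{poly}(d)$ | $\widetilde\Theta(\sqrt d\,\delta^{-1}\epsilon^{-1})$ |

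This paper concerns the problem
$$
\min_{x\in\mathbb R^d} f(x),
$$
where $f$ is Lipschitz and need not be convex or smooth. The standard goal is a point near which some convex combination of gradients is small (Goldstein, 1977; Zhang et al., 2020).

Online-to-nonconvex conversion (O2NC) reaches this goal with $O(\delta^{-1}\epsilon^{-3})$ stochastic gradients in every dimension (Cutkosky et al., 2023). The rate persists under convex regularizers (Li et al., 2026) and constraints (Buzaglo and Kornowski, 2026). With the usual online learner, O2NC is a momentum method, and it is often offered as an explanation of why momentum works.

That explanation lacks a converse. For Lipschitz convex problems and for smooth stochastic nonconvex problems, SGD without momentum is already minimax optimal (Nemirovski and Yudin, 1983; Arjevani et al., 2023). For smooth convex problems, well-chosen step sizes recover part of the benefit of momentum (Altschuler and Parrilo, 2025). In the present setting, the analysis of perturbed SGD loses a factor $\sqrt d$, but it uses a small constant step size. We therefore ask:

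> *Can better step sizes, smoothing, or batching give a dimension-free rate without momentum? If not, how much memory is needed?*

### 1.1 Contributions of this paper

We answer both questions for methods whose steps are nonnegative combinations of recent negative gradients (Definition 3.2).

**A sharp memory threshold.** With memory $k\le cL^2/\epsilon^2$, no dimension-free guarantee exists (Theorem 4.1). With memory $O(L^2/\epsilon^2)$, O2NC has one (Proposition 5.2). The lower bound uses one function for all methods, and it lets the coefficients depend on that function. It therefore covers random and adaptive step sizes, clipping, normalization, and exact line search.

**The cost of having no momentum.** For $k=1$, we prove that $\Omega(\sqrt d\,\Delta/(\delta\epsilon\log d))$ steps are necessary, even with polynomially many gradients per step. Gradient sampling with Gaussian samples attains this bound up to the logarithm (Theorem 5.1). To our knowledge, these are the first dimension-dependent lower bounds for momentum-free methods with unrestricted step-size rules.

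The main difficulty is the following. Near a nonstationary point, all gradients share a common direction, and long steps accumulate drift along it. A hard function must have a slope in this direction at every visited point, and yet give almost no reward for the drift. For one fixed step-size schedule, a sawtooth with its teeth between the iterates does this. That fails when the step sizes are arbitrary real numbers.

Our function subtracts a rounded value of the drift. Its gradients force the method to record the outcome of the rounding in fresh coordinates of the iterate. The function reads this record, so the rounding causes no discontinuity at any point the method can reach. A method with short memory cannot alter the old drift once it has been recorded, whereas a momentum method can.

## 2 Related work

**Goldstein stationarity and O2NC.** Zhang et al. (2020) gave the first dimension-free algorithms, and Davis et al. (2022) adapted the approach to a standard gradient oracle. Cutkosky et al. (2023) introduced O2NC, which also yields guarantees for randomly scaled momentum (Zhang and Cutkosky, 2024). Li et al. (2026) extended it to composite objectives $f+h$. Their criterion is Goldstein stationarity when $h=0$, so our lower bounds also apply to proximal versions of the methods studied here.

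Kornowski (2026a) proved an $\Omega(\delta^{-1}\epsilon^{-3})$ bound for zero-respecting methods with exact gradients. Deterministic algorithms need a dimension-dependent number of queries (Jordan et al., 2023), in fact an exponential one (Kornowski, 2026b; Ding and Yuan, 2026). These results apply equally with and without momentum.

**Methods without momentum.** The subgradient method has dimension-free rates under weak convexity (Davis and Drusvyatskiy, 2019), but it can fail on Lipschitz functions (Daniilidis and Drusvyatskiy, 2020). Smoothing over a ball of radius $\delta$ gives an $O(\sqrt dL/\delta)$-smooth function whose gradients lie in the Goldstein subdifferential (Lin et al., 2022). The SGD analysis of Ghadimi and Lan (2013) then gives the first row of Table 1. Kornowski and Shamir (2022) showed that efficient black-box smoothing cannot essentially improve this smoothness constant. Their result does not bound the number of optimization steps. The classical guarantees for gradient sampling are asymptotic (Burke et al., 2005; Kiwiel, 2007).

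**Techniques we borrow.** Offsets that reveal one direction per round go back to Nemirovski (1994), and chains of blocks appear in Kornowski (2026a). Hiding a descent direction orthogonal to all observed gradients is an idea from deterministic lower bounds (Jordan et al., 2023). Our extension step uses the formula of McShane (1934). The upper bound uses the fact that Gaussian samples remain informative within one standard deviation of their center, as in Carmon et al. (2023).

## 3 Preliminaries

This section defines the function class and the methods. We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$, and $\partial f$ for the Clarke subdifferential. The set $\partial f(x)$ is the convex hull of the *limiting gradients* at $x$, which are the limits of $\nabla f(y)$ as $y\to x$ through points of differentiability.

### 3.1 Problem setting

Let $\mathcal F_d(L,\Delta)$ be the class of $L$-Lipschitz functions $f\colon\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le\Delta$.

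**Definition 3.1.** Let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. The point $x$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta f(x))\le\epsilon$.

Our lower bounds use exact gradients, so they also hold in the stochastic setting.

### 3.2 Methods with bounded memory

**Definition 3.2.** Let $w_{j,i}$, for $j\ge0$ and $i\in[B]$, be independent and uniform on the unit sphere. A *trajectory with memory $k$, batch size $B$, and radius $\rho$* starts at $x_0=0$ and satisfies
$$
g_{j,i}\in\partial f(x_j+\rho_{j,i}w_{j,i}),\qquad
x_{j+1}=x_j-\sum_{l=\max\{0,j-k+1\}}^{j}\ \sum_{i=1}^B\eta_{j,l,i}\,g_{l,i},
$$
for some $\rho_{j,i}\in[0,\rho]$ and $\eta_{j,l,i}\ge0$. It is *single-gradient* if $B=1$ and each $g_{j,1}$ is a limiting gradient. A *method with memory $k$* produces such a trajectory and outputs a point in the span of the observed $g_{j,i}$.

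The radii, the coefficients, and the choice of subgradients may depend on anything, including $f$. The output may be any iterate or any average of iterates. Memory $1$ includes gradient descent with any nonnegative step sizes, minibatch SGD on a randomized smoothing, and gradient sampling. The natural radius is $\rho\le\delta$, since the sampled gradients then belong to $\partial_\delta f(x_j)$.

## 4 Lower bound for short memory

This section states the main theorem, constructs the hard function, and proves the theorem. The proofs of three lemmas are deferred to Appendix A.

### 4.1 Main result

**Theorem 4.1.** There is a universal constant $c_0>0$ with the following property. Let $\Delta\ge16\delta\epsilon$, and let $n,N,d$ be integers with
$$
10\le n\le c_0L^2/\epsilon^2,\qquad n\le N\le c_0d .
$$
Then there are $f\in\mathcal F_d(L,\Delta)$ and a hyperplane $\mathcal H$ through the origin such that:

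1. $\operatorname{dist}(0,\partial_\delta f(x))>2\epsilon$ for every $x\in\mathcal H$.
2. Suppose that
$$
\rho\le\rho^*:=\frac{c_0\Delta}{\epsilon N}\sqrt{\frac{d}{n\log(dB)}}\;e^{-N/2^n}.
$$
With probability at least $1-1/d$ over the $w_{j,i}$, every trajectory with memory at most $n$, batch size $B$, and radius $\rho$ has $g_{j,i}\in\mathcal H$ for all $j\le N$ and $i\in[B]$. For single-gradient trajectories, $\rho\le n\rho^*$ suffices.

**Corollary 4.2.** There is a universal constant $c>0$ with the following property. Let $\epsilon\le cL$, $\Delta\ge L\delta$, $k\le cL^2/\epsilon^2$, and $B\le d^{10}$. Suppose that a method with memory $k$ outputs a $(\delta,\epsilon)$-stationary point within $N$ steps, with probability at least $1/2$, for every $f\in\mathcal F_d(L,\Delta)$.

1. For fixed $L,\Delta,\delta,\epsilon,\rho$, we have $N\to\infty$ as $d\to\infty$. If $\rho=0$ and $d\ge L^2/\epsilon^2$, then $N=\Omega(d)$.
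2. If $\rho\le\delta$, $(\Delta/(\delta\epsilon))^2\le d\le2^{cL^2/\epsilon^2}$, and $k\le d^{1/3}$, then
$$
N=\Omega\left(\frac{\Delta}{\delta\epsilon}\sqrt{\frac{d}{(k+\log d)\log d}}\right).
$$
3. For the same range of $\rho$ and $d$, a single-gradient method has
$$
N=\Omega\left(\min\left\{d,\ \frac{\Delta L}{\delta\epsilon^2}\sqrt{\frac d{\log d}}\right\}\right).
$$

*Proof.* Apply Theorem 4.1 with $n=\max\{k,10\}$ for the first claim, $n=\max\{k,\lceil\log_2d\rceil\}$ for the second, and $n=\lfloor c_0L^2/\epsilon^2\rfloor$ for the third. In the first case, $\rho^*\to\infty$ as $d\to\infty$ for each fixed horizon, and $\rho=0$ allows the horizon $\lfloor c_0d\rfloor$.

In the other cases $2^n\ge d$, so the exponential factor in $\rho^*$ is at least $1/e$. Take the largest horizon that is at most $c_0d$ and meets the condition on $\rho$. It is at least $n$ for small $c$, because $d\ge L^2/\epsilon^2\ge c^{-2}$ and $\Delta/(\delta\epsilon)\ge\sqrt n$. ∎

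### 4.2 Hard instance

We build a function $H$ that is to be *maximized*, and change its sign at the end. Set
$$
S=\lfloor N/n\rfloor+1,\qquad P=2^n,\qquad \lambda=e^{-1/P},\qquad a_t=\lambda^t,\qquad \beta=\frac1{100\sqrt n}.
$$

**Directions.** There are layers $t=0,\dots,S+1$. Layer $t$ contains $40$ *main groups* $\{v_{t,m,i}\}_{i\in[n]}$. If $t\ge1$, it also contains $40$ *auxiliary groups* $\{v'_{t,m,i}\}_{i\in[n]}$. In these subscripts the label $m\in\mathbb Z$ is read modulo $40$. We call these vectors *directions*, and write $t(v)$ for the layer of $v$.

A *dyadic interval* is a set $I=\{l2^r,\dots,(l+1)2^r-1\}$ with integers $l\ge0$ and $0\le r<n$. Take orthonormal vectors $e_*$, $e_0$, and $q_I$, with one $q_I$ for each dyadic interval that meets $\{0,\dots,S+1\}$. Define
$$
b_t=\beta\Big(e_0+\frac1{\sqrt n}\sum_{I\ni t}q_I\Big),\qquad
b(v_{t,m,i})=b_t,\qquad b(v'_{t,m,i})=\lambda b_{t-1}-\tfrac12b_t,
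$$
and let $\kappa_t(u)=\langle b(u),b_t\rangle\,\mathbf 1[t(u)\le t-3]$.

**Lemma 4.3.** If $d\ge81n(S+2)+2$, the directions can be chosen as unit vectors in $\mathbb R^d$ such that:

1. The projection of $v$ onto $\operatorname{span}\{e_*,e_0,q_I\}$ is $b(v)$. In particular, $\langle v,e_*\rangle=0$ and $\langle v,e_0\rangle\ge\beta/3$.
2. There are vectors $v^*$ with $\|v^*\|\le\sqrt2$ and $\langle v^*,u\rangle=\mathbf 1[u=v]$ for all directions $u,v$.
3. Let $u\ne v$ and $t(u)\le t(v)=t$. Then $\langle u,v\rangle=\kappa_t(u)$ if $v$ is main, and $\langle u,v\rangle=\lambda\kappa_{t-1}(u)-\frac12\kappa_t(u)$ if $v$ is auxiliary.

Thus distinct directions at most two layers apart are orthogonal, although all directions share a component along $e_0$.

**Valid states.** Define
$$
c_v(x)=\frac{\langle v^*,x\rangle}{a_{t(v)}},\qquad z_v(x)=\frac{\langle v,x\rangle}{a_{t(v)}},\qquad
C_{t,m}(x)=\min_{i\in[n]}c_{v_{t,m,i}}(x),\qquad C_t(x)=\max_mC_{t,m}(x).
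$$
A *state* is a point $p=\sum_va_{t(v)}c_vv$ with coefficients $c_v\ge0$, so that $c_v(p)=c_v$. Its *drift* in layer $t$ is
$$
s_t(p)=\frac1{a_t}\sum_ua_{t(u)}c_u\,\kappa_t(u),
$$
which depends only on the layers up to $t-3$. An integer $m$ is *aligned* in layer $t$ if $|s_t(p)-m|\le15$. A group in layer $t$ is aligned if its label is congruent to such an integer. The state is *valid with front* $\tau\in[S]$ if:

- (V1) $C_t(p)\ge650$ for all $t<\tau$, and $C_\tau(p)<650$;
- (V2) all coefficients in layers after $\tau$ are zero;
- (V3) all coefficients outside aligned groups are zero.

By Lemma 4.3 and (V2), every direction $v$ in a layer $t\ge\tau-1$ satisfies
$$
z_v(p)=\begin{cases}c_v+s_t(p),& v\text{ main},\\ c_v+s_{t-1}(p)-\frac12s_t(p),& v\text{ auxiliary}.\end{cases}\tag{1}
$$
For valid $p$, define the open convex neighborhood
$$
\mathcal N(p)=\{x:\ |z_v(x-p)|<\tfrac12\text{ and }|c_v(x-p)|<\tfrac12\text{ whenever }t(v)\le\tau+1\}.
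$$

**The function.** For integers $m,m'$, let
$$
Y_{t,m}(x)=\min_{i\in[n]}\Big\{z_{v_{t,m,i}}(x)+\frac i{2n}\Big\}-m,\qquad
Y'_{t,m,m'}(x)=\min_{i\in[n]}\Big\{z_{v'_{t,m',i}}(x)+\frac i{2n}\Big\}-m+\frac{m'}2 .
$$
The integers outside the minima are not reduced modulo $40$. They serve as rounded drifts. Let $\mathcal A_t(x)$ be the set of $40$ integers in $(\zeta-20,\zeta+20]$, where $\zeta=\min_{m,i}z_{v_{t,m,i}}(x)$. Suppressing $x$, define
$$
\begin{aligned}
W_{t,m}&=\max_{m'\in\mathcal A_{t+1}}\min\{Y_{t+1,m'},\,Y'_{t+1,m,m'}\},\\
U_t&=1000t+\max_{m\in\mathcal A_t}\,(2Y_{t,m}-1400),\\
M_t&=1000t+\max_{m\in\mathcal A_t}\min\{2Y_{t,m}-1400,\,W_{t,m}\}.
\end{aligned}
$$
The term $W_{t,m}$ selects a rounding $m'$ of the next drift, and its gradient points into a group labeled $m'$. The term $U_{t+1}$ later reads that choice from the iterate.

On the union of the sets $\mathcal N(p)$, let $\hat\tau(x)=\min\{t\ge1:C_t(x)<600\}$ and
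$$
F=\max\{M_{\hat\tau-1},U_{\hat\tau}\},\qquad H=\phi\circ F,\qquad \phi(y)=1000P\big(1-e^{-y/(1000P)}\big).
$$
These formulas depend on $x$ alone, and not on $p$. The quantities $\mathcal A_t$ and $\hat\tau$ are discontinuous, but their jumps do not affect $H$ near a valid state.

**Lemma 4.4.** Let $p$ be valid with front $\tau$. On $\mathcal N(p)$, the function $F$ is continuous and piecewise affine, and $1000\tau-1200\le F\le1000\tau$. Every limiting gradient of $H$ at $x\in\mathcal N(p)$ has the form $\alpha v$ with $\alpha\in[1,4]$. Here $v$ belongs to an aligned group in layer $\tau-1$ or $\tau$, and it attains the minimum over $i$ for that group at $x$.

Set $\sigma=a_{S+1}/200$. Let $\mathcal E$ be the set of $e\in\mathbb R^d$ with $|\langle\ell,e\rangle|<\sigma$ for every *test vector* $\ell$. The test vectors are $e_*$ and all the vectors $v$, $v^*$, and $q_I$. Let $V$ be the union of the open sets $p+\mathcal E\subseteq\mathcal N(p)$ over all valid $p$.

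**Lemma 4.5.** There is a Lipschitz function $\bar H$ on $\mathbb R^d$ that equals $H$ on $V$ and satisfies, for every $x$,
$$
\partial\bar H(x)\subseteq\mathcal G:=\{g:\ \|g\|\le3\cdot10^5,\ \langle g,e_0+e_*\rangle\ge\beta/3\}.
$$

### 4.3 Proof of the lower bound

The next lemma is the only place where the memory bound is used.

**Lemma 4.6.** Let $p_0=650\sum_iv_{0,0,i}$. Suppose that $\xi_{j,i}\in\partial\bar H(p_j+e_{j,i})$ with $e_{j,i}\in\mathcal E/n$. Suppose also that $p_{j+1}-p_j$ is a nonnegative combination of the $\xi_{l,i}$ with $j-n<l\le j$. Then $p_j$ is valid and $\xi_{j,i}\perp e_*$ for all $j\le N$. If each step uses a single limiting gradient, $e_{j,1}\in\mathcal E$ suffices.

*Proof.* The state $p_0$ is valid with front $1$. Suppose that $p_0,\dots,p_j$ are valid, with fronts $\tau_0,\dots,\tau_j$ that increase by $0$ or $1$ at each step. By Lemma 4.4, each $\xi_{l,i}$ with $l\le j$ is a nonnegative combination of directions, so it is orthogonal to $e_*$. Call a direction *exposed at step $l$* if it has positive weight in some $\xi_{l,i}$. Two facts hold.

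(a) Directions exposed at step $l$ lie in layers $\tau_l-1$ and $\tau_l$, in groups aligned for $p_l$.

(b) In each group, at most one direction exposed at step $l$ has coefficient zero in $p_l$.

Fact (a) is part of Lemma 4.4, which also gives (b) for a single limiting gradient. For a batch, (1) shows that the zero-coefficient directions of a group share the same value $z_v(p_l)$. A perturbation in $\mathcal E/n$ changes each value by less than $1/(200n)$, while the offsets $i/(2n)$ differ by at least $1/(2n)$. Among these directions, only the one with the smallest index can attain the minimum. This proves (b).

Suppose that the front first equals $t$ at step $l$. No direction in layer $t$ was exposed earlier, and a direction in this layer has coefficient zero until it is exposed. By (b), each step exposes at most one new direction per group. Hence $C_t=0$ at all steps before $l+n$, so each front lasts for at least $n$ steps.

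The last $n$ iterates therefore have front at least $\tau_j-1$. By (a), the step from $p_j$ only increases coefficients, and only in layers $\tau_j-2,\tau_j-1,\tau_j$. The same holds at earlier steps. Since $s_t$ depends only on the layers up to $t-3$, it never changes once the front has reached $t$. Every group exposed so far thus remains aligned, and $p_{j+1}$ satisfies (V3).

Conditions (V1) and (V2) hold with front $\tau_j$ if $C_{\tau_j}(p_{j+1})<650$, and with front $\tau_j+1$ otherwise. If $j+1\le N$, the new front is at most $1+\lfloor(j+1)/n\rfloor\le S$. ∎

*Proof of Theorem 4.1.* Since $S+2\le4N/n$, Lemma 4.3 applies for small $c_0$. Let $\mu=12\epsilon/\beta$, $\theta=\Delta/(5600\mu S)$, and $\mathcal H=e_*^\perp$. Define
$$
f_1(x)=-\mu\theta\big(\bar H(p_0+x/\theta)-H(p_0)\big),\qquad
f_2(x)=-\frac\Delta2-4\epsilon\langle e_*,x\rangle,\qquad
f=\max\{f_1,f_2,-\Delta\}.
$$
Then $f(0)=0$ and $f\ge-\Delta$. The Lipschitz constant is at most $3\cdot10^5\mu=3.6\cdot10^8\epsilon\sqrt n\le L$. Thus $f\in\mathcal F_d(L,\Delta)$. Note also that $4\epsilon\theta\sigma<\Delta/8$.

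*No stationary points near $\mathcal H$.* Let $|\langle e_*,x\rangle|\le\theta\sigma$. On the ball of radius $\delta$ around $x$, we have $f_2\ge-\Delta/2-\Delta/8-\Delta/4>-\Delta$. So $f=\max\{f_1,f_2\}$ near that ball. By Lemma 4.5 and $\mu\beta/3=4\epsilon$, every $g\in\partial_\delta f(x)$ satisfies $\langle-g,e_0+e_*\rangle\ge4\epsilon$. Hence $\|g\|\ge4\epsilon/\sqrt2>2\epsilon$, which proves the first claim.

*Trajectories see only $f_1$.* On $V$, Lemma 4.4 gives $-200\le F\le1000S$, and so $-400\le H\le1000S$. If $p_0+x/\theta\in V$, then $f_1(x)\ge-\Delta/4$ and $f_2(x)<-3\Delta/8$. On this open set,
$$
\partial f(x)=-\mu\,\partial\bar H(p_0+x/\theta).
$$
Suppose that $\rho w_{j,i}\in\theta\mathcal E/n$ for all $j\le N$ and $i\in[B]$. Since $\mathcal E$ is convex and contains $0$, the same holds for $\rho_{j,i}w_{j,i}$. Lemma 4.6 then applies, step by step, to $p_j=p_0+x_j/\theta$. It gives $g_{j,i}\in\mathcal H$ for every trajectory. For single-gradient trajectories, $\rho w_{j,1}\in\theta\mathcal E$ is enough.

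*Probability.* We may assume $\rho>0$. There are at most $2d$ test vectors, each of norm at most $\sqrt2$, and at most $dB$ vectors $w_{j,i}$. Concentration on the sphere gives
$$
\Pr\big[|\langle\ell,\rho w_{j,i}\rangle|\ge y\big]\le2\exp\big(-dy^2/(4\rho^2)\big).
$$
Since $S\le2N/n$ and $S+1\le N$, there is a universal $c_1>0$ with
$$
\frac{\theta\sigma}n\ge\frac{c_1\Delta}{\epsilon\sqrt n\,N}\,e^{-N/2^n}.
$$
Take $y=\theta\sigma/n$, or $y=\theta\sigma$ in the single-gradient case. For small $c_0$, a union bound gives failure probability at most $1/d$. ∎

**Remark 4.7 (Injected noise).** Lemma 4.6 allows any errors that lie in $\mathcal E/n$. It therefore also covers noise that stays in the iterate, as in Langevin-type methods. Suppose that each step adds a fresh isotropic vector whose length is at most $\delta$ and is fixed before its direction is drawn. The accumulated noise obeys the tail bound above with $\rho=O(\delta\sqrt N)$. For $k=1$ and $d$ as in Corollary 4.2(2), no iterate is stationary during the first $\widetilde\Omega\big(d^{1/3}(\Delta/(\delta\epsilon))^{2/3}\big)$ steps, with high probability.

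## 5 Matching upper bounds

This section shows that both the bound for $k=1$ and the memory threshold are tight. The proofs are in Appendix B.

### 5.1 No momentum

Let $\alpha=\epsilon^2/(200L^2)$ and $\nu=\delta/\big(\sqrt d+\sqrt{2\log(1/\alpha)}\big)$.

> **Algorithm 1 (Gaussian gradient sampling).** Start at $x_0=0$. For $j=0,1,\dots$:
> 1. Draw $Z_1,\dots,Z_B$ independently from $\mathsf N(0,\nu^2I)$ conditioned on $\|Z\|\le\delta$.
> 2. Let $\bar g$ be the element of least norm in $\operatorname{conv}\{\nabla f(x_j+Z_i):i\in[B]\}$.
> 3. If $\|\bar g\|\le\epsilon$, return $x_j$. Otherwise set $x_{j+1}=x_j-\nu\bar g/\|\bar g\|$.

This is the method of Burke et al. (2005), with Gaussian samples and a fixed step length. It has memory $1$ and radius $\delta$.

**Theorem 5.1.** Let $0<\epsilon\le L$ and $f\in\mathcal F_d(L,\Delta)$. With probability at least $3/4$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point within
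$$
N=O\left(\frac{\Delta+L\delta}{\delta\epsilon}\sqrt{d+\log(L/\epsilon)}\right)
$$
steps, for a suitable batch size $B=O((L/\epsilon)^6\log N)$.

In the range of Corollary 4.2(2), we have $B\le d^{10}$ and $N=O(\sqrt d\,\Delta/(\delta\epsilon))$. Algorithm 1 is therefore optimal among methods with memory $1$, up to a factor $O(\log d)$.

### 5.2 Long memory

The next guarantee is due to Cutkosky et al. (2023). We restate it to confirm that their method fits Definition 3.2.

**Proposition 5.2.** Let $\epsilon\le L$ and $\Delta\ge\delta\epsilon$. There is a single-gradient method with memory $\lceil64L^2/\epsilon^2\rceil$ and radius at most $\delta$ that outputs a $(\delta,\epsilon)$-stationary point, with probability at least $3/4$, in $O(\Delta L^2/(\delta\epsilon^3))$ steps.

Together with Corollary 4.2(1), this shows that the least memory that permits a dimension-free guarantee is $\Theta(L^2/\epsilon^2)$.

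**Limitations.** Definition 3.2 excludes negative coefficients and coordinate-wise preconditioning. It also excludes steps that use gradients from look-ahead points, as in extragradient methods or the anchored blocks of Li et al. (2026). The $\sqrt d$ bounds need $\log d=O(L^2/\epsilon^2)$. For larger $d$, the bound of Theorem 4.1 still diverges, but slowly. For single-gradient methods with short memory, the dependence on $d$ and $\delta$ is tight up to a logarithm in high dimension, while the exponent of $1/\epsilon$ is only known to lie between $2$ and $4$. The constants have not been optimized.

## References

- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Math. Program.*, 2025.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
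- P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
- J. Burke, A. Lewis, and M. Overton. A robust gradient sampling algorithm for nonsmooth, nonconvex optimization. *SIAM J. Optim.*, 2005.
- G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.
- A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- A. Daniilidis and D. Drusvyatskiy. Pathological subgradient dynamics. *SIAM J. Optim.*, 2020.
- D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
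- D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, and G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.
- Y. Ding and Y. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- A. Goldstein. Optimization of Lipschitz continuous functions. *Math. Program.*, 1977.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- K. Kiwiel. Convergence of the gradient sampling algorithm for nonsmooth nonconvex optimization. *SIAM J. Optim.*, 2007.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026a.
- G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026b.
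- G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *JMLR*, 2022.
- M. Li, T. Tsuchiya, and K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.
- T. Lin, Z. Zheng, and M. Jordan. Gradient-free methods for deterministic and stochastic nonsmooth nonconvex optimization. *NeurIPS*, 2022.
- E. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 1934.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
- Q. Zhang and A. Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. *ICML*, 2024.

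## Appendix A. Deferred proofs for Section 4

### A.1 Proof of Lemma 4.3

Each layer lies in exactly $n$ dyadic intervals. Hence $\|b_t\|^2=2\beta^2$, $\|b(v)\|^2\le4.5\beta^2$, and $\langle b(v),e_0\rangle\ge(\lambda-\frac12)\beta\ge\beta/3$.

Let $G$ be the symmetric matrix with unit diagonal and the entries prescribed in item 3. Let $G^b$ be the Gram matrix of the vectors $b(v)$. The entries of $G-G^b-I$ vanish between layers at distance at least $4$, and the others have magnitude at most $4.5\beta^2$. Each row has at most $7\cdot80n$ nonzero entries, so the operator norm is at most $2520n\beta^2<1/2$.

Thus $G-G^b\succeq I/2$. Choose vectors $v^\circ$ with this Gram matrix, orthogonal to $e_*$, $e_0$, and all $q_I$, and set $v=v^\circ+b(v)$. The dual basis of $\{v^\circ\}$ in its span gives vectors $v^*$ of norm at most $\sqrt2$. There are at most $80n(S+2)$ directions and $n(S+2)$ intervals, so the stated dimension suffices. ∎

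### A.2 Proof of Lemma 4.4

Fix $x\in\mathcal N(p)$. Drifts, alignment, and coefficients refer to $p$, while $Y,Y',W,U,M,\mathcal A$ are evaluated at $x$. We only use the layers $t\in\{\tau-1,\tau,\tau+1\}$, for which (1) holds.

**Step 1: basic estimates.** At most $31$ integers are aligned in layer $t$, so some main group has only zero coefficients. By (1), the number $\zeta$ that defines $\mathcal A_t$ is within $1/2$ of $s_t$. Hence $\mathcal A_t$ contains all aligned integers. Its members are distinct modulo $40$, so its other members label groups with only zero coefficients.

The offsets and the displacement $x-p$ together change each group minimum by at most $1$. Therefore
$$
|Y_{t,m}-C_{t,m}(p)|\le22\qquad(m\in\mathcal A_t).\tag{2}
$$

**Step 2: the next rounding is aligned.** Let $t\in\{\tau-1,\tau\}$, and let $m$ be aligned in layer $t$. Write $r=s_t-m$, so that $|r|\le15$, and write $r'=s_{t+1}-m'$. By (1),
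$$
\min\{Y_{t+1,m'},Y'_{t+1,m,m'}\}\ge\min\{r',\,r-r'/2\}-1 .
$$
Some integer $m'$ has $r'-2r/3\in[-1/3,2/3]$. It is aligned, and it gives a value of at least $2r/3-4/3$.

If $m'\in\mathcal A_{t+1}$ is not aligned, its groups have zero coefficients and $|r'-2r/3|>5$. Its value is then at most
$$
\min\{r',\,r-r'/2\}+1<2r/3-3/2 .
$$
So the maximum in $W_{t,m}$ may be restricted to aligned $m'$, and
$$
W_{t,m}\ge-12.\tag{3}
$$

**Step 3: the jump in $\hat\tau$ has no effect.** By (V1) and (V2), $\hat\tau(x)\in\{\tau,\tau+1\}$. We claim that $F(x)=\max\{M_{\tau-1},U_\tau\}$ in both cases. By (2), $\max_mY_{\tau,m}\le672$, so
$$
M_{\tau-1}\le1000\tau-328,\qquad U_\tau\le1000\tau-56.\tag{4}
$$
Suppose that $\hat\tau(x)=\tau+1$. Then $C_\tau(p)\ge599.5$, so $\max_mY_{\tau,m}\ge577$ and $U_\tau\ge1000\tau-246$. By (2), the maximizing $m$ is aligned. Since $2Y_{\tau,m}-1400\le-56$, (3) gives $M_\tau=U_\tau$.

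Layer $\tau+1$ has zero coefficients, so $U_{\tau+1}\le1000\tau-356$. Thus $\max\{M_\tau,U_{\tau+1}\}$ and $\max\{M_{\tau-1},U_\tau\}$ both equal $U_\tau$. This proves the claim.

**Step 4: the jumps in $\mathcal A_t$ have no effect.** Some aligned $m$ has $C_{\tau-1,m}(p)\ge650$. By (2) and (3),
$$
M_{\tau-1}\ge1000(\tau-1)-144.\tag{5}
$$
A nonaligned $m$ contributes at most $1000(\tau-1)-1356$ to $M_{\tau-1}$. A nonaligned $m$ contributes at most $1000(\tau-1)-356$ to $U_\tau$. Deleting these terms does not change $F$.

**Conclusion.** On $\mathcal N(p)$, we have $F=\max\{M_{\tau-1},U_\tau\}$ with every set $\mathcal A_t$ replaced by the aligned integers. These do not depend on $x$. So $F$ is a fixed finite combination of maxima and minima of affine functions, and (4) and (5) give its range.

Each affine piece corresponds to a direction $v$ in an aligned group of layer $\tau-1$ or $\tau$. Its gradient is $2v/a_{\tau-1}$, $v/a_\tau$, or $2v/a_\tau$. Near $x$, only directions that attain their group's minimum at $x$ can be active. Finally, $\phi'(F)=e^{-F/(1000P)}\in[a_\tau,2a_\tau]$, which gives $\alpha\in[1,4]$. ∎

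### A.3 Proof of Lemma 4.5

Let $\chi(y)=\max_{g\in\mathcal G}\langle g,y\rangle$. It suffices to prove
$$
H(y)-H(x)\le\chi(y-x)\qquad(x,y\in V).\tag{6}
$$
Indeed, define $\bar H(y)=\inf_{x\in V}\{H(x)+\chi(y-x)\}$. By (6) and the subadditivity of $\chi$, this function is finite, equals $H$ on $V$, and satisfies (6) on all of $\mathbb R^d$. Since $\mathcal G$ is compact and convex, it follows that $\partial\bar H\subseteq\mathcal G$.

Let $x\in p+\mathcal E$ and $x'\in p'+\mathcal E$, where $p$ and $p'$ have fronts $\tau\le\tau'$. Put $D=\|x-x'\|$. We verify (6) for both orderings of this pair.

**Case 1: $D<a_\tau/10$.** Since $(\sigma+\sqrt2D)/a_{\tau+1}<1/2$, the segment from $x$ to $x'$ lies in $\mathcal N(p)$. By Lemmas 4.3 and 4.4, $\partial H\subseteq\mathcal G$ there. The mean value theorem for Lipschitz functions gives (6).

**Case 2: $D\ge a_\tau/10$.** Let $J=\min\{\tau'-\tau,P\}$. We first show that
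$$
Ja_\tau\le10D.\tag{7}
$$
This is immediate if $J\le1$. Otherwise, $\{\tau+1,\dots,\tau+J-1\}$ contains a dyadic interval $I$ with $|I|\ge J/4$.

The inner product $\langle q_I,v\rangle$ equals $1/(100n)$ for main directions with $t(v)\in I$. It equals $-1/(200n)$ for the $40n$ auxiliary directions in layer $\min I$. It is nonnegative for all other directions, and zero in the layers up to $\tau$. In particular, $\langle q_I,p\rangle=0$.

For $t\in I$, we have $C_t(p')\ge650$ and $a_t\ge a_\tau/e$. Each auxiliary $v$ in layer $\min I$ satisfies
$$
a_{t(v)}c_v(p')=\langle v^*,p'-p\rangle\le\sqrt2D+2\sigma .
$$
Therefore
$$
D+2\sigma\ \ge\ \langle q_I,p'-p\rangle\ \ge\ \frac{6.5}{e}\,|I|\,a_\tau-0.2\,(\sqrt2D+2\sigma).
$$
Since $\sigma\le a_\tau/200$, this gives $D\ge|I|a_\tau$, and (7) follows.

Next, $0\le\phi(1000\tau')-\phi(1000\tau)\le1000Ja_\tau$. By Lemma 4.4, $H(x)$ and $H(x')$ are within $2400a_\tau$ of $\phi(1000\tau)$ and $\phi(1000\tau')$, respectively. Hence
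$$
|H(x)-H(x')|\le4800a_\tau+1000Ja_\tau\le58000D .
$$
Let $y=\pm(x'-x)$. States are orthogonal to $e_*$, so $|\langle e_*,y\rangle|\le2\sigma\le D/10$. Let $u$ be the unit vector along the projection of $y$ onto $e_*^\perp$. The vector $g=1.2\cdot10^5(u+2e_*)$ belongs to $\mathcal G$, so
$$
\chi(y)\ge\langle g,y\rangle\ge1.2\cdot10^5\,(0.9D-0.2D)>58000D .
$$
This proves (6). ∎

## Appendix B. Deferred proofs for Section 5

### B.1 Proof of Theorem 5.1

The sampled gradients exist almost surely and lie in $\partial_\delta f(x_j)$. Any returned point is therefore stationary. Let $N=\lfloor4(\Delta+L\delta)/(\nu\epsilon)\rfloor+1$.

Fix a step, and let $g=\nabla f(x_j+Z)$, where $Z$ has the conditioned law. The function $\psi(y)=\min\{1,\max\{0,2-2y/\epsilon\}\}$ is $(2/\epsilon)$-Lipschitz. Since $\|g\|\le L$, the Rademacher bound for linear classes (Bartlett and Mendelson, 2002) gives, with probability at least $1-1/(4N)$,
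$$
\sup_{\|u\|\le1}\Big\{\mathbb E\,\psi(\langle g,u\rangle)-\frac1B\sum_{i=1}^B\psi\big(\langle\nabla f(x_j+Z_i),u\rangle\big)\Big\}
\le C\left(\frac{L}{\epsilon\sqrt B}+\sqrt{\frac{\log(4N)}B}\right),
$$
where $C$ is universal. A batch size of the stated order makes the right side at most $\alpha$. With probability at least $3/4$, this holds at all $N$ steps. We work on that event.

Suppose that the algorithm does not stop at step $j$, and put $u=\bar g/\|\bar g\|$. Since $\bar g$ has least norm, every sampled gradient has inner product greater than $\epsilon$ with $u$. Hence $\Pr[\langle g,u\rangle\le\epsilon/2]\le\alpha$. The unconditioned Gaussian has norm above $\delta$ with probability at most $\alpha$. So the set
$$
A=\{y:\langle\nabla f(y),u\rangle\le\epsilon/2\}
$$
has measure at most $2\alpha$ under $\mathsf N(x_j,\nu^2I)$.

For $s\in[0,\nu]$, the density of $\mathsf N(x_j-su,\nu^2I)$ relative to that Gaussian has second moment $e^{s^2/\nu^2}\le e$. By the Cauchy–Schwarz inequality, $A$ has measure at most $\sqrt{2e\alpha}$ under the shifted law. The Gaussian smoothing $f_\nu=f*\mathsf N(0,\nu^2I)$ thus satisfies
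$$
\langle\nabla f_\nu(x_j-su),u\rangle\ge\frac\epsilon2-\frac{3L}2\sqrt{2e\alpha}\ge\frac\epsilon4 .
$$
Each step that does not stop lowers $f_\nu$ by at least $\nu\epsilon/4$. Since $f_\nu(0)-\inf f_\nu\le\Delta+L\delta$, there are fewer than $N$ such steps. ∎

### B.2 Proof of Proposition 5.2

Let $T=\lceil64L^2/\epsilon^2\rceil$, $K=\lceil32\Delta/(\delta\epsilon)\rceil$, $D=\delta/(2T)$, and $\rho=\min\{\delta/2,\Delta/L\}$. Let $f_\rho$ be the average of $f$ over balls of radius $\rho$. Its initial gap is at most $2\Delta$.

Run $K$ consecutive blocks. A block starts at a point $y_0$ with $u_1=0$. In round $t\in[T]$, draw $r_t$ uniformly from $[0,1]$, and take $y_{t-1}+r_tu_t$ as the iterate. Let $g_t$ be the gradient of $f$ at a uniform point of the ball of radius $\rho$ around this iterate. Set $y_t=y_{t-1}+u_t$, and let $u_{t+1}$ be the projection of $u_t-Dg_t/(L\sqrt T)$ onto the ball of radius $D$. The next block starts at $y_T$.

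Each $-u_t$ is a nonnegative combination of earlier gradients from its block. Consecutive iterates differ by $(1-r_t)u_t+r_{t+1}u_{t+1}$, without the second term at the end of a block. So the trajectory has memory $T$.

Let $\bar g=T^{-1}\sum_tg_t$, which belongs to $\partial_\delta f(y_0)$. Online gradient descent has regret at most $DL\sqrt T$, so
$$
\mathbb E[f_\rho(y_T)-f_\rho(y_0)]=\mathbb E\sum_{t=1}^T\langle g_t,u_t\rangle\le-DT\,\mathbb E\|\bar g\|+DL\sqrt T .
$$
Summing over blocks shows that a uniformly random block has $\mathbb E\|\bar g\|\le4\Delta/(\delta K)+L/\sqrt T\le\epsilon/4$. By Markov's inequality, its first iterate $y_0$ is $(\delta,\epsilon)$-stationary with probability at least $3/4$. The number of steps is $KT=O(\Delta L^2/(\delta\epsilon^3))$. ∎
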